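# A SHORT PROOF OF THE STATIONARY POINT THEOREM FOR A SIMPLY CONSTRAINED REFORMULATION OF KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei, Fischer, Kanzow and Peng recast a Karush-Kuhn-Tucker (KKT) system as the minimization of the Fischer-Burmeister merit function with nonnegative inequality multipliers. They showed that a stationary point of this problem solves the system if the Jacobian of the Lagrangian there is positive semidefinite, and positive definite on a certain cone, and if the equality constraints have independent gradients or are affine and consistent. We prove this theorem by evaluating one directional derivative in closed form, with no nonsmooth calculus and no auxiliary result from the literature. We also give short, self-contained proofs that the limit points of their algorithm are stationary and that it converges superlinearly when a limit point is a BD-regular solution.

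**Key words.** KKT conditions, variational inequalities, Fischer-Burmeister function, stationary points, Levenberg-Marquardt method.

**Running title.** Stationary Points of a KKT Reformulation.

**AMS (MOS) subject classification.** 90C33, 90C30.

## 1 Introduction

Suppose that $F:\mathbb R^n\to\mathbb R^n$ is of class $C^1$ and that $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. The variational inequality with operator $F$ and constraints $h(x)=0$, $g(x)\ge0$ has the KKT system

$$L(x,y,z)=0,\qquad h(x)=0,\qquad g(x)\ge 0,\quad z\ge 0,\quad z^Tg(x)=0, \tag{1}$$

where $L(x,y,z):=F(x)+\nabla h(x)y-\nabla g(x)z$. The Fischer-Burmeister function [6]

$$\varphi(a,b):=\sqrt{a^2+b^2}-a-b$$

vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. The solutions $w=(x,y,z)$ of (1) are therefore the zeros of

$$\Phi(w):=\big(L(w),\,h(x),\,\varphi(g_1(x),z_1),\dots,\varphi(g_m(x),z_m)\big).$$

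Facchinei, Fischer, Kanzow and Peng [4] proposed to find them by solving

$$\min\ \Psi(w):=\tfrac12\|\Phi(w)\|^2\quad\text{s.t.}\quad w\in\Omega:=\{(x,y,z)\mid z\ge0\}. \tag{2}$$

Their main result [4, Theorem 3.1] says that a stationary point of (2) solves (1), under two definiteness conditions on $\nabla_xL$ and a rank or consistency condition on $h$. It extends a result of Peng [11] for monotone problems with positive definite $\nabla F$, and is related to work of Fischer [8] on complementarity problems. Further algorithms for (2) appear in [10, 12].

The simplest earlier proof of the full theorem that we know of is the original one. It imports from [3] an overestimate of Clarke's generalized Jacobian of $\Phi$ and a formula for $\nabla\Psi$ in terms of that Jacobian. It then alters two diagonal matrices to make them definite, and derives its key inequality by examining three cases for each constraint. For affine $h$ it appeals to a further argument in [3].

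We replace these steps by the identity

$$\nabla\Psi(w)^Td=-L(w)^T\nabla_xL(w)L(w)-\sum_{i=1}^m\frac{\varphi(g_i(x),z_i)^4}{2\,(g_i(x)^2+z_i^2)}, \tag{3}$$

where $0/0:=0$ and $d$ is an explicit direction that is feasible at $w\in\Omega$. At a stationary point the left side is nonnegative. If $\nabla_xL$ is positive semidefinite, every term on the right must then vanish, and the theorem follows in a few lines.

The ingredients have precedents. The direction $d$ is the KKT analogue of the derivative-free direction of Geiger and Kanzow [9] for monotone complementarity problems. Their argument uses the sign of the product of the two partial derivatives of $\varphi^2$. We evaluate this product by the classical identity $(a+b-r)^2=2(r-a)(r-b)$ for the sides of a right triangle. At a stationary point, (3) gives an explicit form of inequality (10) of [4], so the underlying cancellation is the same as there. Our contribution is to obtain it, together with its equality case, from a single feasible direction.

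Section 2 contains the one lemma needed for the main theorem, which is proved in Section 3. Sections 4 and 5 do not depend on that theorem and treat the algorithm of [4]. We derive its convergence from the optimality condition of the subproblem, without the stability theorem for quadratic programs [2] or the theory of semismooth functions used in [4].

**Notation.** As in [4], $\nabla G$ is the transpose of the Jacobian $G'$ of a mapping $G$. We use the Euclidean norm and the induced matrix norm. A possibly nonsymmetric matrix $M$ is positive semidefinite if $v^TMv\ge0$ for all $v$, and positive definite on a cone if $v^TMv>0$ for all nonzero $v$ in that cone.

## 2 Preliminaries

Put $r:=\sqrt{a^2+b^2}$ and $\psi:=\frac12\varphi^2$, and let $\psi_a,\psi_b$ be the partial derivatives of $\psi$. Quotients by $r$ or $r^2$ are read as $0$ at the origin. Expanding the square gives

$$\varphi^2=2r^2-2r(a+b)+2ab=2(r-a)(r-b). \tag{4}$$

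In particular, $\varphi=0$ exactly when $r=a$ or $r=b$, which confirms the description of its zeros given above.

**Lemma 2.1** *The function $\psi$ is of class $C^1$, and*

$$(\psi_a,\psi_b)=-\frac{\varphi}{r}\,(r-a,\;r-b),\qquad \psi_a\psi_b=\frac{\varphi^4}{2r^2},\qquad \psi_a(a,0)\le0 .$$

**Proof.** For $r>0$ the first formula is the chain rule. Since $|\varphi|\le3r$, we have $\psi=O(r^2)$ and $\nabla\psi=O(r)$, so $\psi$ is also $C^1$ at the origin, with zero gradient there. The second formula follows from the first and (4). If $b=0$, then $r-a=\varphi$, so $\psi_a=-\varphi^2/r\le0$. □

## 3 Stationary Points of the Simply Constrained Reformulation

Let $\varphi_i,r_i,\alpha_i,\beta_i$ be the values of $\varphi,r,\psi_a,\psi_b$ at $(g_i(x),z_i)$, and write $M:=\nabla_xL(w)$. Since $\Psi=\frac12\|L\|^2+\frac12\|h\|^2+\sum_i\psi(g_i,z_i)$, the ordinary chain rule shows that $\Psi$ is $C^1$ and, with arguments omitted,

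$$\nabla_x\Psi=ML+\nabla h\,h+\nabla g\,\alpha,\qquad \nabla_y\Psi=\nabla h^TL,\qquad \nabla_z\Psi=\beta-\nabla g^TL. \tag{5}$$

A point $w\in\Omega$ is *stationary* for (2) if $\nabla\Psi(w)^T(u-w)\ge0$ for all $u\in\Omega$. In components this reads

$$\nabla_x\Psi=0,\qquad\nabla_y\Psi=0,\qquad\nabla_z\Psi\ge0,\qquad(\nabla_z\Psi)_i=0\ \text{ if } z_i>0. \tag{6}$$

The following is [4, Theorem 3.1], with the same hypotheses.

**Theorem 3.1** *A stationary point $w^*=(x^*,y^*,z^*)$ of (2) solves (1) whenever the following three conditions hold.*

*(a) The matrix $\nabla_xL(w^*)$ is positive semidefinite.*

*(b) It is positive definite on the cone*

$$\mathcal C:=\{v\mid \nabla h(x^*)^Tv=0,\ \ \nabla g(x^*)^Tv\le0,\ \ \nabla g_i(x^*)^Tv=0\text{ if }z_i^*>0\}.$$

*(c) The columns of $\nabla h(x^*)$ are linearly independent, or $h$ is affine and has a zero $\bar x$.*

**Proof.** Evaluate everything at $w^*$ and set

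$$d:=(-L,\;h,\;-\alpha).$$

By Lemma 2.1, $-\alpha_i\ge0$ whenever $z_i^*=0$. Hence $w^*+td\in\Omega$ for small $t>0$, and stationarity gives $\nabla\Psi^Td\ge0$. When (5) is multiplied by $d$, the two terms containing $\nabla h$ cancel, as do the two containing $\nabla g$. Thus

$$0\le\nabla\Psi^Td=-L^TML-\alpha^T\beta=-L^TML-\sum_{i=1}^m\frac{\varphi_i^4}{2r_i^2}. \tag{7}$$

By (a), this forces $L^TML=0$ and $\varphi_i=0$ for all $i$. Consequently $\alpha=\beta=0$.

The conditions on $\nabla_y\Psi$ and $\nabla_z\Psi$ in (6) now say precisely that $L\in\mathcal C$, so $L=0$ by (b). The condition on $\nabla_x\Psi$ then becomes $\nabla h\,h=0$. By (c), $h=\nabla h^Tv$ for some $v$: either $\nabla h^T$ is onto, or $v=x^*-\bar x$ will do. Therefore $\|h\|^2=v^T\nabla h\,h=0$, and $\Phi(w^*)=0$. □

The monotone case [4, Corollary 3.2] follows at once.

**Corollary 3.2** *Let $F$ be monotone, let every $g_i$ be concave, and let $h$ be affine with a zero. Then each stationary point of (2) that satisfies (b) solves (1).*

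**Proof.** Since $z^*\ge0$, the matrix $\nabla_xL(w^*)=\nabla F(x^*)-\sum_iz_i^*\nabla^2g_i(x^*)$ is positive semidefinite. □

The equalities in (7) hold at every $w$, which proves (3). They also explain the example $F(x)=\frac12x-5$, $g(x)=x-\frac12x^2$ of [4, 11], where $\nabla\Psi$ vanishes at the nonsolution $(x,z)=(0,-1)$. The negative multiplier makes $M=-\frac12$, and the two terms on the right of (3) are $8$ and $-8$.

## 4 Algorithm

The mapping $\Phi$ is locally Lipschitz. Since $t\mapsto\varphi(0,t)=|t|-t$ is not differentiable at $0$, $\Phi$ is differentiable exactly on the dense set

$$D:=\{w\mid (g_i(x),z_i)\ne0\text{ for all }i\}.$$

The B-subdifferential $\partial_B\Phi(w)$ consists of all limits of $\Phi'(w^j)$ with $w^j\in D$ and $w^j\to w$. It is thus nonempty and locally bounded, and its graph is closed. Passing to the limit in the chain rule gives

$$\nabla\Psi(w)=H^T\Phi(w)\qquad\text{for all }H\in\partial_B\Phi(w). \tag{8}$$

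Fix a continuous function $\rho:\mathbb R\to\mathbb R_+$ whose only zero is $0$. For $w\in\Omega$, $H\in\partial_B\Phi(w)$ and $\lambda:=\rho(\Psi(w))$, the method of [4] uses the subproblem

$$\min_s\ \nabla\Psi(w)^Ts+\tfrac12s^T(H^TH+\lambda I)s\quad\text{s.t.}\quad w+s\in\Omega. \tag{9}$$

**Algorithm 4.1** ([4, Algorithm 4.1])

(S.0) Pick $w^0\in\Omega$ and $\sigma,\gamma\in(0,1)$, and put $k:=0$.

(S.1) Terminate if $w^k$ is stationary for (2).

(S.2) Pick $H_k\in\partial_B\Phi(w^k)$, put $\lambda_k:=\rho(\Psi(w^k))$, and let $s^k$ solve (9) for these data.

(S.3) Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\Psi(w^k+ts^k)\le(1-\sigma t^2)\Psi(w^k). \tag{10}$$

(S.4) Put $w^{k+1}:=w^k+t_ks^k$, increase $k$ by one, and return to (S.1).

Our analysis rests on the optimality condition for a solution $s$ of (9):

$$\big(\nabla\Psi(w)+(H^TH+\lambda I)s\big)^T(u-w-s)\ge0\qquad\text{for all }u\in\Omega. \tag{11}$$

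**Theorem 4.2** *Every solution $s$ of (9) satisfies*

$$\nabla\Psi(w)^Ts\le-\lambda\|s\|^2. \tag{12}$$

*If $w$ is not stationary, then (9) has exactly one solution, and $\nabla\Psi(w)^Ts<0$. Algorithm 4.1 is well defined and its iterates lie in $\Omega$.*

**Proof.** Taking $u=w$ in (11) gives (12). If $w$ is not stationary, then $\Psi(w)>0$, so $\lambda>0$ and (9) is strongly convex. Moreover $s\neq0$, because (11) with $s=0$ is stationarity. Hence $\nabla\Psi(w)^Ts<0$, and

$$\Psi(w+ts)-\Psi(w)=t\nabla\Psi(w)^Ts+o(t)\le-\sigma t^2\Psi(w)$$

for small $t>0$. The iterates stay in $\Omega$ by convexity. □

## 5 Convergence Analysis

Throughout this section $\{w^k\}$ is an infinite sequence generated by Algorithm 4.1.

### 5.1 Global Convergence

We obtain [4, Theorem 5.2] by combining (11) with the standard argument for backtracking line searches; see, e.g., [1].

**Theorem 5.1** *If $w^*$ is a limit point of $\{w^k\}$, then $w^*$ is stationary for (2).*

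**Proof.** Zeros of $\Psi$ are minimizers, so assume $\Psi(w^*)>0$. The values $\Psi(w^k)$ decrease to $\Psi(w^*)$. Hence $\lambda_k\to\lambda_*>0$, and $t_k\to0$ by (10). By (12), $\|s^k\|\le\|\nabla\Psi(w^k)\|/\lambda_k$. We may therefore pass to a subsequence on which $w^k\to w^*$, $s^k\to s^*$, and $H_k$ is bounded.

For large $k$ the trial step $\tau_k:=t_k/\gamma$ violates (10). By the mean value theorem,

$$\nabla\Psi(w^k+\theta_k\tau_ks^k)^Ts^k>-\sigma\tau_k\Psi(w^k)$$

for some $\theta_k\in(0,1)$. Taking limits here and in (12) gives $0\le\nabla\Psi(w^*)^Ts^*\le-\lambda_*\|s^*\|^2$, so $s^*=0$. The limit of (11) is then $\nabla\Psi(w^*)^T(u-w^*)\ge0$ for all $u\in\Omega$. □

### 5.2 Local Convergence

A solution $w^*$ of (1) is *BD-regular* if $\partial_B\Phi(w^*)$ contains only nonsingular matrices. We follow the usual outline for nonsmooth Newton methods [4, 13]. The estimate below is a known consequence of semismoothness [3, 7]; we verify it directly from the homogeneity of $\varphi$.

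**Lemma 5.2** *Let $\Phi(w^*)=0$ and $e:=w-w^*$. As $w\to w^*$, uniformly in $H\in\partial_B\Phi(w)$,*

$$R:=\Phi(w)-He=o(\|e\|).$$

*If $\nabla F$ and all $\nabla^2h_j$, $\nabla^2g_i$ are locally Lipschitz, then $R=O(\|e\|^2)$.*

**Proof.** It suffices to take $w\in D$ and $H=\Phi'(w)$, since a bound $\varepsilon\|e\|$ or $C\|e\|^2$ on an open ball passes to limits. Every $C^1$ mapping $G$ satisfies

$$G(w)-G(w^*)-G'(w)e=o(\|e\|), \tag{13}$$

with $O(\|e\|^2)$ on the right if $G'$ is locally Lipschitz. This settles the components $L$ and $h$.

Fix $i$, and put $q=q(w):=(g_i(x),z_i)\neq0$, $q^*:=q(w^*)$, $\nu:=q/\|q\|$ and $\mathbf 1:=(1,1)$. Then $\nabla\varphi(q)=\nu-\mathbf 1$ and $\varphi(q)=(\nu-\mathbf 1)^Tq$. Also $\mathbf 1^Tq^*=\|q^*\|$, because $\varphi(q^*)=0$. The corresponding component of $R$ is therefore

$$(\nu-\mathbf 1)^T\big(q-q^*-q'(w)e\big)+\big(\nu^Tq^*-\|q^*\|\big).$$

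The first term is $O(\|e\|^2)$ by (13), as $q$ is $C^2$. The second is zero if $q^*=0$. Otherwise it equals $-\frac12\|q^*\|\,\big\|\nu-q^*/\|q^*\|\big\|^2$, which is $O(\|e\|^2)$ since $q/\|q\|$ is then Lipschitz near $w^*$. □

**Theorem 5.3** *Suppose that some limit point $w^*$ of $\{w^k\}$ is a BD-regular solution of (1). Then $w^k\to w^*$ Q-superlinearly, and $t_k=1$ for all large $k$. The convergence is Q-quadratic if, in addition, $\nabla F$ and all $\nabla^2h_j$, $\nabla^2g_i$ are locally Lipschitz and $\lambda_k=O(\|\Phi(w^k)\|)$.*

**Proof.** Since $\partial_B\Phi$ is locally bounded with closed graph, BD-regularity yields $c>0$ such that $\|Hv\|\ge c\|v\|$ for all $v$, all $w$ near $w^*$ and all $H\in\partial_B\Phi(w)$. Take such $w\in\Omega$ and $H$, let $s$ solve (9), and put $e^+:=w+s-w^*$.

With $e$ and $R$ as in Lemma 5.2, we have $s=e^+-e$ and $\Phi(w)+Hs=R+He^+$. By (8), the choice $u=w^*$ in (11) gives

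$$\|He^+\|^2+\lambda\|e^+\|^2\le(\lambda e-H^TR)^Te^+,$$

and hence

$$c^2\|e^+\|\le\lambda\|e\|+\|H\|\,\|R\|. \tag{14}$$

As $w\to w^*$ we have $\lambda\to0$, so $e^+=o(\|e\|)$. Moreover, $\|\Phi(w)\|\ge c\|e\|-\|R\|\ge\frac c2\|e\|$ near $w^*$. Since $\Phi$ is locally Lipschitz,

$$\|\Phi(w+s)\|=O(\|e^+\|)=o(\|\Phi(w)\|).$$

Thus there is a ball around $w^*$ on which $\Psi(w+s)\le(1-\sigma)\Psi(w)$ and $\|e^+\|\le\frac12\|e\|$. Some iterate lies in this ball. From then on $t_k=1$, the iterates remain in the ball, and they converge to $w^*$, superlinearly by (14). Under the additional assumptions, $\lambda_k=O(\|w^k-w^*\|)$ and the right side of (14) is $O(\|w^k-w^*\|^2)$. □

Theorem 5.3 contains [4, Theorem 5.6], whose quadratic rate is stated under the stronger requirement $\lambda_k=O(\|\Phi(w^k)\|^2)$. Parameters of order $\|\Phi(w^k)\|$ are familiar from Levenberg-Marquardt methods for smooth equations [5].
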